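# The Minimax Rate for Homophily in Logit Network Models with Nonparametric Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can one network separate homophily on observables from homophily on unobservables? We answer this question for the logit model of link formation in which $d$-dimensional fixed effects enter through an unknown Lipschitz function and may be correlated with a discrete covariate, subject to overlap. With $n$ agents, the minimax rate for the homophily coefficient is $n^{-\rho_d+o(1)}$, where
$$\rho_d=\min\Big\{\frac12,\ \frac6{d+8},\ \frac4{d+2}\Big\}.$$
Nearly root-$n$ accuracy is therefore possible if and only if $d\le4$, and there is a second transition at $d=10$. One estimator attains the rate for every $d$, without knowing $d$ and without estimating fixed effects or link probabilities. It rests on an exact inequality: comparisons of badly matched agents can only understate homophily. The inequality also yields a one-sided confidence bound that requires no smoothness. The lower bound shows how latent confounding can counterfeit well matched agents.

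**Keywords:** network formation, homophily, fixed effects, minimax rate

## 1 Introduction

People who look alike in the data tend to be linked. They also tend to be alike in ways that the data do not record, so measured homophily on observables may be nothing more than homophily on unobservables. Additive fixed effects do not remove this ambiguity. Zeleneev (2026) showed that a single large network can remove it in the model
$$\mathbb E[Y_{ij}\mid X_i,\xi_i,X_j,\xi_j]=F\big(w(X_i,X_j)'\beta_0+g(\xi_i,\xi_j)\big).\tag{1.1}$$
Here $F$ and $w$ are known, $g$ is unknown, and $\xi_i\in\mathbb R^d$ is unobserved. The argument compares agents with the same $\xi$ and different $X$. We call such agents *twins*.

How much the data reveal about $\beta_0$ was left open. For the identity link with heteroskedastic errors and discrete covariates, Zeleneev (2026) obtains the rate $(\ln n/n)^{1/(3d)}$. For the logit link, which is the standard model of network formation and the one used in that paper's application, it proposes an estimator but gives neither a rate nor a confidence interval.

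We determine the optimal exponent for the logit link. It equals $1/2$ for $d\le4$, $6/(d+8)$ for $4\le d\le10$, and $4/(d+2)$ for $d\ge10$.

| $d$ | 1 | 2 | 4 | 6 | 10 | 22 |
|---|---|---|---|---|---|---|
| Exponent in Zeleneev (2026), identity link | 1/3 | 1/6 | 1/12 | 1/18 | 1/30 | 1/66 |
| Minimax exponent $\rho_d$, logit link | 1/2 | 1/2 | 1/2 | 3/7 | 1/3 | 1/6 |

For $d\ge3$, the optimal error is smaller than $n^{-1/d}$, the typical latent distance between an agent and her nearest neighbor.

**Example 1.** Let $X_i$ be gender, and let $\xi_i$ consist of sociability and three unrecorded interests, all correlated with gender. Our estimator recovers gender homophily at the rate $n^{-1/2}$, up to logarithms, for every Lipschitz $g$. With a fourth interest, no estimator has this guarantee. ∎

The estimator never has to decide whether two agents are twins. For any collection of pairs, good or bad, we compute a lower confidence bound for $|\beta_0|$. We then maximize this bound over collections. Bad collections do no harm, and a good one exists because some sampled agents are unusually close to each other. The lower bound shows that both statistical penalties in the confidence bound are unavoidable. Each corresponds to a different way of using confounders to fabricate twins.

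The paper contributes to the econometrics of link formation with fixed effects. Graham (2017) treats additive effects, and Chen, Fernández-Val and Weidner (2021) treat a fixed number of factors. Gao, Li and Xu (2023) allow nonseparable but scalar and monotone heterogeneity, and Kitamura and Laage (2024) allow finitely many types. With general $g$, Zeleneev (2026) matches agents using estimated distances that build on Zhang, Levina and Zhu (2017). Deaner, Hsiang and Zeleneev (2025) do so in panels with an untreated history. For linear panels, Moon and Weidner (2018) study low-rank regressors, and Armstrong, Weidner and Zeleneev (2022) study the bias caused by undetectable factors. None of these papers gives the minimax rate for (1.1) with a logit link.

Several ingredients come from elsewhere. Our residual is the conditional logit moment (Chamberlain, 1980). That omitted variables attenuate logit coefficients under randomization is classical (Gail, Wieand and Piantadosi, 1984). Unusually close design points drive the rates of Robins et al. (2008) and Shen et al. (2020), where the design is observed. One-sided inference without smoothness goes back to Donoho (1988). Our lower bound uses moment matching for Poisson mixtures (Raskhodnikova et al., 2009; Wu and Yang, 2019) and information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). It also uses a tridiagonal chain similar to the hard instances of convex optimization (Nemirovski and Yudin, 1983).

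Section 2 presents the model and the identifying inequality. Section 3 defines the estimator. Section 4 states the upper and lower bounds. Section 5 covers general discrete covariates, a polynomial-time estimator, and other extensions. The Appendix contains the proofs.

## 2 Identification of the Logit Model

### 2.1 The model

Agent $i$ has characteristics $Z_i=(X_i,\xi_i)$. We take $X_i\in\{-1,1\}$ until Section 5.1, which reduces general discrete covariates to this case. With $\Lambda(t)=e^t/(1+e^t)$,
$$\mathbb P(Y_{ij}=1\mid Z_1,\dots,Z_n)=\Lambda\big(\beta_0X_iX_j+g(\xi_i,\xi_j)\big).\tag{2.1}$$
Since $X_iX_j=2\cdot\mathbf 1\{X_i=X_j\}-1$, this is a reparametrization of the empirical model of Zeleneev (2026, Section 6.2). Fix $B>0$ and $\kappa\in(0,1/2)$.

**Assumption 1.**

(i) The $Z_i$ are i.i.d. Given them, the links $Y_{ij}=Y_{ji}\in\{0,1\}$, $i<j$, are independent and satisfy (2.1). Only covariates and links are observed.

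(ii) $|\beta_0|\le B$, and $g$ is symmetric and measurable with $|g|\le B$.

(iii) $\kappa\le\mathbb P(X_i=1\mid\xi_i)\le1-\kappa$ almost surely.

**Assumption 2.** $\xi_i\in[0,1]^d$, and $|g(a,c)-g(a',c)|\le B\|a-a'\|$ for all $a,a',c$.

Let $\mathcal P_d$ be the set of structures satisfying both assumptions. Condition (iii) is the usual strict overlap condition. The propensity score is unknown and need not be continuous. The distribution of $\xi_i$ is arbitrary.

**Remark 2.1.** These assumptions and those of Zeleneev (2026) are not nested. That paper needs only partial overlap, and also allows continuous covariates. We need no density for $\xi$, no rank or curvature condition linking $g$ to distances between fixed effects, and no local expansion of $g$.

### 2.2 Identification of $\beta_0$: main insights

A *pair* is $p=(i,j)$ with $X_i=1$ and $X_j=-1$. For a third agent $k$ and a candidate value $b$, define
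$$\psi_{pk}(b)=e^{-bX_k}Y_{ik}(1-Y_{jk})-e^{bX_k}Y_{jk}(1-Y_{ik}).$$
Put $g_1=g(\xi_i,\xi_k)$ and $g_2=g(\xi_j,\xi_k)$. Given all characteristics, the mean of $\psi_{pk}(b)$ is $\theta_b(X_k;g_1,g_2)$, where
$$\theta_b(x;g_1,g_2)=\frac{e^{(\beta_0-b)x+g_1}-e^{-(\beta_0-b)x+g_2}}{\Gamma_x},\qquad \Gamma_x=(1+e^{\beta_0x+g_1})(1+e^{-\beta_0x+g_2}).$$
It vanishes for twins at $b=\beta_0$. To study arbitrary pairs, let
$$\Delta_b(g_1,g_2)=\theta_b(1;g_1,g_2)-\theta_b(-1;g_1,g_2).$$
Let $I_0$ be the closed interval with endpoints $0$ and $\beta_0$.

**Lemma 1.** *There is $c=c(B)>0$ such that the following hold whenever $|b|,|\beta_0|,|g_1|,|g_2|\le B$ and $x=\pm1$.*

*(i) $\Delta_{\beta_0}(g_1,g_2)=-2\sinh(\beta_0)(e^{g_1}-e^{g_2})^2/(\Gamma_1\Gamma_{-1})$.*

*(ii) If $b\notin I_0$, then*
$$\operatorname{sgn}(\beta_0-b)\,\Delta_b(g_1,g_2)\ge c\big\{|b-\beta_0|+|b|\,\theta_b(x;g_1,g_2)^2\big\}.$$

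*(iii) $\theta_{\beta_0}(x;g_1,g_2)+\theta_{\beta_0}(x;g_2,g_1)=x\,\Delta_{\beta_0}(g_1,g_2)$.*

Say that $b$ is *supported* if, for some distribution over pairs of latent types, the average of $\theta_b$ vanishes for almost every third agent. Twins support $\beta_0$. By overlap, each latent type of third agent occurs with both covariate values. A supported value therefore makes the average of $\Delta_b$ vanish, and part (ii) places it in $I_0$. Hence **$\beta_0$ is the supported value farthest from zero**.

Part (iii) explains why approximate twins are enough. If either member of a pair is equally likely to be the one with $X=1$, a latent distance $h$ causes a bias of order $|\beta_0|h^2$ only.

## 3 Estimation of the Logit Model

Split the agents into $\mathcal I=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $\mathcal K$. A *matching* $\Pi$ is a set of $m=|\Pi|\ge1$ disjoint pairs from $\mathcal I$. We measure how well it supports $b$ by
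$$T(\Pi,b)=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\frac1{m^2}\sum_{p,q\in\Pi,\ p\ne q}\psi_{pk}(b)\,\psi_{qk}(b).$$
Omitting the terms with $p=q$ removes the variance of the idiosyncratic errors. With $T_+=\max\{T,0\}$, put
$$D(\Pi,b)=\sqrt{T_+(\Pi,b)}+\frac1{(mn)^{1/4}}+\frac1{\sqrt m+|b|m}.\tag{3.1}$$
The second term pays for searching over matchings. The third pays for the signal lost in the omitted terms.

Let $\mathcal B_n=[-B,B]\cap n^{-1}\mathbb Z$. The estimator is
$$(\hat\Pi,\hat\beta)\in\arg\max_{\Pi,\ b\in\mathcal B_n}\big\{|b|-(\ln n)\,D(\Pi,b)\big\}.\tag{3.2}$$
Let $\hat L$ be the maximum value. If there is no pair, set $\hat\beta=\hat L=0$.

The maximization includes the size of the matching. The only input is the bound $B$ on the parameter space. Problem (3.2) is combinatorial, and Section 5.2 gives a convex alternative.

## 4 Large Sample Theory

We write w.p.a.1 for "with probability approaching one". All such statements, and all $O_p$ bounds, are uniform over the structures that satisfy the stated assumptions.

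### 4.1 Rate of convergence for $\hat\beta$

The first lemma is the sample version of Lemma 1(ii). It does not use smoothness.

**Lemma 2.** *Under Assumption 1 there is a constant $C$ such that, w.p.a.1,*
$$|b-\beta_0|\le C\sqrt{\ln n}\;D(\Pi,b)\quad\text{for every matching }\Pi\text{ and every }b\in\mathcal B_n\setminus I_0.$$

The second provides a good matching. Let $b^*$ be a point of $\mathcal B_n$ nearest to $\beta_0$.

**Lemma 3.** *Under Assumptions 1 and 2 there is $c_0>0$ with the following property. Let $m\to\infty$ with $m\le c_0n$, and put $h=(m/n^2)^{1/d}$. Then w.p.a.1 there is a matching $\Pi^*$ of size $m$, and it can be chosen so that*
$$\sqrt{T_+(\Pi^*,b^*)}=O_p\Big(|\beta_0|h^2+\frac h{\sqrt m}+\frac{\sqrt{\ln n}}{(mn)^{1/4}}\Big).$$

**Theorem 1.** *For every $d\ge1$, uniformly over $\mathcal P_d$,*
$$\hat\beta-\beta_0=O_p\big((\ln n)^{3/2}\,n^{-\rho_d}\big),\qquad \rho_d=\min\Big\{\frac12,\frac6{d+8},\frac4{d+2}\Big\}.$$

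For $\beta_0$ away from zero, the rate is the order of
$$\min_{m\le n}\Big\{\Big(\frac m{n^2}\Big)^{2/d}+\frac1{(mn)^{1/4}}+\frac1m\Big\}.\tag{4.1}$$
When $d\le4$, it is best to match a positive fraction of all agents. When $4<d<10$, the first two terms balance. When $d\ge10$, the first and third balance.

### 4.2 Optimality of the rate

**Theorem 2.** *For every $d\ge1$, $B>0$, $\kappa\in(0,1/2)$ and $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P_d}\ \mathbb P\big(|\tilde\beta-\beta_0|>n^{-\rho_d-\epsilon}\big)\ge\frac12,$$
*where the infimum is over all estimators.*

Here is an informal guide to the proof for $d>4$. Divide the latent space into $K\approx\delta^{-d}$ cells, and let $g$ equal $\pm\delta$ at random on each pair of cells. Agents who are alone in their cells then link exactly as in a model with $g=0$ and a coefficient smaller by order $\delta^2$. The only evidence for the larger coefficient comes from the $m\approx n^2/K$ pairs that share a cell.

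A rival model with the smaller coefficient must counterfeit these twins. It can do so in two ways.

1. The false twins can all respond to a few common latent traits that are correlated with $X$. This can be hidden when $\delta^2\ll(mn)^{-1/4}$.
2. Each false twin can respond to a trait of her own. Many such traits jointly predict $X$, so overlap permits this only when $\delta^2\ll1/m$.

These are the last two terms of (4.1). Random sampling adds a difficulty, because a population that produces false pairs also produces singletons, triples and larger clusters. We add decoy populations to both models to equalize the laws of all these counts.

**Remark 4.1.** The two theorems determine the exponent, but not factors of order $n^{o(1)}$. In the least favorable structures $g\to0$ uniformly, and the propensity score can be kept as close to $1/2$ as desired. So the difficulty is present near the model without heterogeneity. Faster pointwise rates at a particular $g$ are not excluded.

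### 4.3 Confidence statements

**Corollary 1.**

*(i) On $\mathcal P_d$, the interval $\hat\beta\pm(\ln n)^2n^{-\rho_d}$ contains $\beta_0$ w.p.a.1. No interval of length at most $n^{-\rho_d-\epsilon}$ has uniform asymptotic coverage above $1/2$.*

*(ii) Under Assumption 1 alone, w.p.a.1, $\hat L\le|\beta_0|$, and $\hat L>0$ implies $\hat\beta\beta_0>0$. On $\mathcal P_d$, moreover, $|\beta_0|-\hat L=O_p((\ln n)^{3/2}n^{-\rho_d})$.*

By part (ii), a researcher can establish the sign and a minimum size of homophily without any view on the dimension of $\xi$ or the smoothness of $g$.

## 5 Extensions

### 5.1 General discrete covariates

Let $X$ take finitely many values, with $\mathbb P(X=x\mid\xi)\ge\kappa$ for each $x$. Replace $\beta_0X_iX_j$ in (2.1) by an unknown symmetric function $H(X_i,X_j)$ with $|H|\le B$ and $H(x,x)=0$. This is the nonparametric homophily specification of Zeleneev (2026, Section 5.1.2). Given overlap, $H(x,x)=0$ is a restriction, and our proof uses it.

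Fix $x\ne x'$, keep the agents with these two values, and recode the values as $\pm1$. In this subnetwork, $H(X_i,X_j)=H(x,x')(1-X_iX_j)/2$. Conditional on its size, which is of order $n$ w.p.a.1, it satisfies our assumptions with coefficient $-H(x,x')/2$ and bound $2B$. Theorem 1 therefore gives the same rate for every value of $H$.

If $H=w'\beta_0$ and the vectors $w(x,x')$ span the parameter space, least squares applied to these estimates gives the same rate for the vector $\beta_0$.

### 5.2 A polynomial-time estimator

For $f\in\mathbb R^{\mathcal K}$, write $\|f\|^2=|\mathcal K|^{-1}\sum_kf_k^2$. Let $\mathcal W_m$ be the set of probability weights on pairs from $\mathcal I$ under which the pairs containing any one agent have total weight at most $1/m$. Define
$$\check D(m,b)=\min_{\omega\in\mathcal W_m}\Big\|\sum_p\omega_p\psi_{p\cdot}(b)\Big\|+m^{-1/2},$$
with $\check D=\infty$ if $\mathcal W_m$ is empty. Let $(\check m,\check\beta)$ maximize $|b|-(\ln n)\check D(m,b)$ over $m\le n$ and $b\in\mathcal B_n$. This requires $O(n^2)$ convex quadratic programs.

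**Theorem 3.** *Uniformly over $\mathcal P_d$, $\ \check\beta-\beta_0=O_p\big((\ln n)^{3/2}n^{-\min\{1/2,\,4/(d+4)\}}\big)$.*

The optimal exponent is thus attained in polynomial time when $d\le4$. We do not know whether this is possible when $d>4$.

### 5.3 Hölder classes and the probit link

The proofs use Assumption 2 only through the variation of $g$ within and between cells of a grid. For $\alpha$-Hölder $g$ with $\alpha\le1$, all results hold with $d/\alpha$ in place of $d$.

The proof of Theorem 2 uses only the following properties of the link. It is smooth, with $\Lambda'>0$ and $\Lambda(-t)=1-\Lambda(t)$. For $b>0$, $\Lambda''(b)<0$ and the map $p\mapsto\Lambda(\Lambda^{-1}(p)+2b)$ has a negative second derivative. The normal distribution function has these properties, so the lower bound also holds for probit. Our upper bounds are specific to logit.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. They depend neither on $n$ nor on the structure within the class.

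### A.1 Proof of Lemma 1

Expanding gives $\Gamma_1-\Gamma_{-1}=2\sinh(\beta_0)(e^{g_1}-e^{g_2})$. Since $\theta_{\beta_0}(x;g_1,g_2)=(e^{g_1}-e^{g_2})/\Gamma_x$, part (i) follows. Exchanging $g_1$ and $g_2$ changes the sign of the numerator and turns $\Gamma_x$ into $\Gamma_{-x}$. This gives (iii).

For (ii), take $\beta_0\ge0$; the other case is symmetric. Differentiation gives $\partial_b\Delta_b\le-c$. If $b>\beta_0$, part (i) then yields
$$-\Delta_b\ge c\{(b-\beta_0)+\beta_0(g_1-g_2)^2\}.$$
If $b<0$, use $\Delta_0=\sum_{r=1,2}\{\Lambda(g_r+\beta_0)-\Lambda(g_r-\beta_0)\}\ge c\beta_0$ to obtain $\Delta_b\ge c(\beta_0+|b|)$.

Because $(g_1-g_2)^2\le4B^2$, in both cases
$$\operatorname{sgn}(\beta_0-b)\Delta_b\ge c\{|b-\beta_0|+|b|(g_1-g_2)^2\}.$$
Finally, $\theta_b^2\le C\{(b-\beta_0)^2+(g_1-g_2)^2\}$ and $|b|(b-\beta_0)^2\le2B^2|b-\beta_0|$. ∎

### A.2 Proofs of the upper bounds

Suppress $b$, and let $\theta_{pk}$ be the mean of $\psi_{pk}$ given all characteristics. For a matching $\Pi$, let $\bar\psi_k$ and $\bar\theta_k$ be averages over $p\in\Pi$. With the norm of Section 5.2, put $\Sigma=m^{-1}\sum_{p\in\Pi}\|\theta_{p\cdot}\|^2$.

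**Lemma A.1.** *Under Assumption 1, w.p.a.1, for all $\Pi$ and $b\in\mathcal B_n$,*
$$\Big|T-\|\bar\theta\|^2+\frac\Sigma m\Big|\le\frac12\|\bar\theta\|^2+\frac{C\ln n}{\sqrt{mn}},\qquad \|\bar\psi-\bar\theta\|^2\le\frac{C\ln n}m.$$

*Proof.* Condition on all characteristics and fix $(\Pi,b)$. The $\psi_{pk}$ are bounded and independent, so $\mathbb ET=\|\bar\theta\|^2-\Sigma/m$. The errors $e_k=\bar\psi_k-\bar\theta_k$ are independent and sub-Gaussian with variance proxy $C/m$.

The $k$-th summand of $T$ is $\bar\theta_k^2+2\bar\theta_ke_k+f_k$, where $f_k=e_k^2-m^{-2}\sum_p\psi_{pk}^2$. Both $f_k$ and $e_k^2$ have sub-exponential norm at most $C/m$. Let $t=6m\ln n$. By the Hoeffding and Bernstein inequalities, the following hold outside an event of probability $Ce^{-t}$:

- The average of $2\bar\theta_ke_k$ is in absolute value at most $C\|\bar\theta\|\sqrt{t/(mn)}\le\|\bar\theta\|^2/2+C\ln n/n$.
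- The averages of $f_k$ and $e_k^2$ are within $Cm^{-1}(\sqrt{t/n}+t/n)\le C\ln n/\sqrt{mn}$ of their means.

There are at most $Cn^{2m+1}$ choices of $(\Pi,b)$ with $|\Pi|=m$, and $m\le n$. A union bound completes the proof. ∎

**Proof of Lemma 2.** Let $a_k=X_k/\mathbb P(X=X_k\mid\xi=\xi_k)$, so $|a_k|\le1/\kappa$. Condition on the characteristics of the agents in $\mathcal I$, and fix a pair $p$ and $b\notin I_0$. We have $\mathbb E[a_k\theta_{pk}\mid\xi_k]=\Delta_b$. By Lemma 1(ii), the bounded i.i.d. variables
$$\operatorname{sgn}(\beta_0-b)\,a_k\theta_{pk}-c|b|\theta_{pk}^2,\qquad k\in\mathcal K,$$
have mean at least $c|b-\beta_0|$. By Hoeffding's inequality, w.p.a.1, for all $O(n^3)$ choices of $(p,b)$,
$$\operatorname{sgn}(\beta_0-b)\frac1{|\mathcal K|}\sum_ka_k\theta_{pk}\ge c\{|b-\beta_0|+|b|\,\|\theta_{p\cdot}\|^2\}-C\sqrt{\frac{\ln n}n}.\tag{A.1}$$
Average over $p\in\Pi$. The left side is then at most $\|\bar\theta\|/\kappa$. Lemma A.1 gives
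$$|b-\beta_0|+|b|\Sigma\le C\Big\{\sqrt{T_+}+\frac{\sqrt{\ln n}}{(mn)^{1/4}}+\sqrt{\frac\Sigma m}\Big\}.$$
The quantity $C\sqrt{\Sigma/m}-|b|\Sigma$ is at most $C^2/(4|b|m)$. It is also $O(m^{-1/2})$, because $\Sigma$ is bounded. Hence it is $O(1/(\sqrt m+|b|m))$, which proves the lemma. ∎

**Proof of Lemma 3.** By overlap, the covariates can be generated so that each agent is *randomized* with probability $2\kappa$, independently of $\xi_i$, and a randomized agent's $X_i$ is an independent fair sign. Retain a Poisson$(\kappa n/2)$ number of randomized agents from $\mathcal I$. That many are available w.p.a.1.

Partition $[0,1]^d$ into $K'=\lfloor\kappa^2n^2/(96m)\rfloor$ sets, some possibly empty, of diameter at most $Ch$. The numbers $N_1,\dots,N_{K'}$ of retained agents in these sets are independent Poisson variables. Their average mean is $\kappa n/(2K')$, which is at most 1 if $c_0$ is small.

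For $N\sim\text{Poisson}(\ell)$,
$$\mathbb E\lfloor N/2\rfloor=\ell/2-(1-e^{-2\ell})/4.$$
This is convex in $\ell$, and at least $\ell^2/6$ for $\ell\le1$. The Poisson Poincaré inequality gives $\operatorname{Var}\lfloor N/2\rfloor\le\ell\,\mathbb P(N\text{ odd})\le2\,\mathbb E\lfloor N/2\rfloor$. By Jensen's inequality, $\sum_r\lfloor N_r/2\rfloor$ has mean at least $\kappa^2n^2/(24K')\ge4m$. By Chebyshev's inequality it is at least $3m$ w.p.a.1.

Choose $3m$ disjoint couples, each within one set, without looking at their covariates. At least $m$ of them have opposite covariates w.p.a.1. Let $\Pi^*$ consist of the first $m$ of these.

Condition on all characteristics except which member of each pair has $X=1$. These orientations are independent and fair. At $b=\beta_0$, we have $|\theta_{pk}|\le Ch$, and by Lemma 1(i) and (iii) its conditional mean is $O(|\beta_0|h^2)$. Thus $\mathbb E\|\bar\theta\|^2\le C(\beta_0^2h^4+h^2/m)$. Moving to $b^*$ changes $\theta_{pk}$ by $O(1/n)$. So, at $b^*$,
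$$\|\bar\theta\|=O_p(|\beta_0|h^2+h/\sqrt m+1/n).\tag{A.2}$$
Lemma A.1 gives $T\le\frac32\|\bar\theta\|^2+C\ln n/\sqrt{mn}$, and the claim follows. ∎

**Proof of Theorem 1.** Write $\hat D=D(\hat\Pi,\hat\beta)$ and $E=(\ln n)D(\Pi^*,b^*)+1/n$. By (3.2),
$$|\hat\beta|-(\ln n)\hat D=\hat L\ge|\beta_0|-E.\tag{A.3}$$
If $\hat\beta\in I_0$, this gives $|\hat\beta-\beta_0|\le E$. Otherwise Lemma 2 and (A.3) give, for large $n$,
$$2|\hat\beta-\beta_0|\le(\ln n)\hat D\le|\hat\beta-\beta_0|+E.$$
Hence $|\hat\beta-\beta_0|\le E$ w.p.a.1, and it remains to choose $m$ in Lemma 3.

For $d\le4$, take $m=\lfloor c_0n\rfloor$. Then $h^2=O(n^{-1/2})$, and $D(\Pi^*,b^*)=O_p(\sqrt{\ln n/n})$.

For $d>4$, let $m_0=n^{2-\rho_dd/2}=o(n)$. The definition of $\rho_d$ gives
$$(m_0/n^2)^{2/d}=n^{-\rho_d},\qquad(m_0n)^{-1/4}\le n^{-\rho_d},\qquad1/m_0\le n^{-\rho_d}.$$
Take $m=\lfloor\min\{c_0n,\,m_0/|\beta_0|\}\rfloor$, which is at least $cm_0$. Then $(mn)^{-1/4}$ and $|\beta_0|h^2\le|\beta_0|^{1-2/d}n^{-\rho_d}$ are $O(n^{-\rho_d})$.

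Two terms remain: $h/\sqrt m$ and $1/(\sqrt m+|b^*|m)$. If the minimum is $c_0n$, both are $O(n^{-1/2})$. Otherwise $|\beta_0|m\asymp m_0$, so the second is $O(1/m_0)$, and $h^2/m\asymp|\beta_0|h^2/m_0=O(n^{-2\rho_d})$. In every case $D(\Pi^*,b^*)=O_p(\sqrt{\ln n}\,n^{-\rho_d})$. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 1, and from Theorem 2 applied to the midpoint of the interval. For (ii), Lemma 2 shows that w.p.a.1 either $\hat\beta\in I_0$ or $|\hat\beta-\beta_0|\le(\ln n)\hat D$. Each alternative implies the first two claims. The last claim follows from (A.3). ∎

**Proof of Theorem 3.** By integrality of bipartite flows, $\mathcal W_m$ is the convex hull of the uniform weights on matchings of size $m$. The second bound of Lemma A.1 therefore extends to all weights in $\mathcal W_m$. Averaging (A.1) with these weights gives $|b-\beta_0|\le C\sqrt{\ln n}\,\check D(m,b)$ for all $m$ and $b\in\mathcal B_n\setminus I_0$.

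The argument following (A.3) now gives $|\check\beta-\beta_0|\le(\ln n)\check D(m,b^*)+1/n$. By (A.2) and Lemma A.1, $\check D(m,b^*)=O_p(h^2+\sqrt{\ln n/m})$. Take $m=\lfloor\min\{c_0n,n^{8/(d+4)}\}\rfloor$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Reduction to two random designs

Fix a small $\epsilon>0$, an integer $R>1/\epsilon$, and an even integer $L>12/\epsilon$. Constants may now depend on these. Put $b_0=B/2$ and $\zeta=\ln\{(1-\kappa)/\kappa\}$. Write $P\approx Q$ if the total variation distance between two laws tends to zero.

A *design* consists of a coefficient in $[-B,B]$, a finite set $\mathcal T$ of types, a symmetric function $g$ on $\mathcal T^2$, and a finite measure $\mu$ on $\{\pm1\}\times\mathcal T$. Call it *admissible* if
$$e^{-\zeta}\mu(-1,t)\le\mu(1,t)\le e^\zeta\mu(-1,t)\ \text{ for all }t,\qquad|\mathcal T|^{1/d}\max|g|\le c.$$
Place the types on a regular grid in $[0,1]^d$ and interpolate $g$ multilinearly, setting it to zero at unused grid points. For small $c$, an admissible design then defines a member of $\mathcal P_d$, with agent distribution proportional to $\mu$.

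Given a design, draw agents from a Poisson process with intensity $\mu$, list them in random order, and draw their links. We will construct random designs $H_0$ and $H_1$ such that:

- their coefficients are $b_0$ and $b_1=b_0+\lambda$, with $\lambda\asymp n^{-\rho_d-3\epsilon}$;
- w.p.a.1, each is admissible and produces between $n$ and $3n$ agents;
- the two laws of the covariates and links, averaged over the design, are $\approx$.

Given the design and the number of agents, the first $n$ agents are an i.i.d. sample. The two mixtures of $n$-agent networks are therefore $\approx$ as well. So any estimator errs by at least $\lambda/2$, with probability at least $1/2-o(1)$, under some admissible design. Since $\epsilon$ is arbitrary, this proves the theorem.

#### A.3.2 Auxiliary lemmas

The first lemma supplies the decoys. A cell with intensity vector $\boldsymbol\ell\in(0,\infty)^q$ contains independent Poisson$(\ell_j)$ numbers of agents of $q$ kinds. Its count vector equals $\mathbf r$ with probability $P_{\mathbf r}(\boldsymbol\ell)=e^{-|\boldsymbol\ell|}\boldsymbol\ell^{\mathbf r}/\mathbf r!$, where $|\cdot|$ is the sum of the coordinates.

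**Lemma A.2.** *Fix a nonempty open set $\mathcal O\subset(0,1)^q$. Let $0<\eta<1$, and let $0\le N_{\mathbf r}\le M\eta^{|\mathbf r|}$ for $1\le|\mathbf r|\le R$. There are nonnegative measures $\nu^+,\nu^-$ on $\eta\mathcal O$, of mass at most $CM$, such that*
$$\int P_{\mathbf r}\,d\nu^+=\int P_{\mathbf r}\,d\nu^-+N_{\mathbf r}\qquad(1\le|\mathbf r|\le R).$$

*Proof.* The monomials $\boldsymbol\ell^{\mathbf r}/\mathbf r!$ are linearly independent on $\mathcal O$. They therefore have a dual family of finitely supported signed measures $\nu_{\mathbf r}$ on $\mathcal O$. Push $\sum_{\mathbf r}N_{\mathbf r}\eta^{-|\mathbf r|}\nu_{\mathbf r}$ forward under multiplication by $\eta$, multiply it by $e^{|\boldsymbol\ell|}$, and take positive and negative parts. ∎

The second lemma shows when sharing a cell leaves no trace.

**Lemma A.3.** *Let $\omega_1,\dots,\omega_K$ be i.i.d. Each of $N$ agents independently picks a uniform cell $c(k)$ and produces an output $O_k$ from a kernel that depends on $k$ and $\omega_{c(k)}$. Let $Q_k$ be the law of $O_k$. Suppose that, whenever $k$ shares a cell with a set $S$ of fewer than $R$ other agents, the law of $O_k$ given $O_S$ has $\chi^2$-divergence at most $C$ from $Q_k$. Then the law of $(O_k)_k$ is within total variation distance $N^{R+1}/K^R+\sqrt CN/K$ of $\bigotimes_kQ_k$.*

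*Proof.* Let the agents arrive in order. Give a fresh copy of $\omega$ to any agent whose cell already has $R$ occupants. This changes the process with probability at most $N^{R+1}/K^R$.

Given the earlier cells and outputs, $O_k$ has law $K^{-1}\sum_cQ_{k,c}$, where $Q_{k,c}$ is its predictive law in cell $c$. Given the earlier cells, the $Q_{k,c}$ are independent with mean $Q_k$. They equal $Q_k$ for empty or full cells. The expected $\chi^2$-divergence of their average from $Q_k$ is thus at most $CN/K^2$.

By convexity and the chain rule, the Kullback–Leibler divergence of the joint law from $\bigotimes_kQ_k$ is at most $CN^2/K^2$. Apply Pinsker's inequality. ∎

The third lemma follows from the information-percolation bound of Abbe and Boix-Adserà (2020). We include the short proof of that bound.

**Lemma A.4.** *Put independent fair signs $\sigma_u$ on the vertices of a finite multigraph without loops. For each edge $e=uv$, observe a conditionally independent sign $S_e$ with mean $\vartheta_e\sigma_u\sigma_v$. Let $P$ be the law of $(S_e)$, and let $P'$ be its law when $\vartheta_e$ is set to zero on a set of edges $E'$. Then*
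$$\mathrm{KL}(P\|P')\le\sum_{\text{cycles }\mathcal C\text{ meeting }E'}\ \prod_{e\in\mathcal C}\vartheta_e^2.$$
*Two parallel edges count as a cycle. Neither law changes if one vertex sign is fixed at $+1$.*

*Proof.* Fix vertices $u,v$ and a set of observed edges. Consider $\mathbb E[(\mathbb E[A\mid S])^2]$, with $A=\sigma_u\sigma_v$, as a function of $t=\vartheta_e^2$ for one observed edge $e$. Let $A_e$ be the product of the signs at the ends of $e$. Conditional on the other observations, since $S_e$ is binary,
$$\mathbb E[(\mathbb E[A\mid S_e])^2]=(\mathbb EA)^2+\frac{t\operatorname{Cov}(A,A_e)^2}{1-t(\mathbb EA_e)^2},$$
with $0/0=0$. This is convex in $t$, so it lies below its chord on $[0,1]$.

Apply this to each edge in turn. When all $\vartheta_e^2\in\{0,1\}$, the quantity is the indicator that $u$ and $v$ are joined by edges with $\vartheta_e^2=1$. In general it is therefore at most the probability that they are connected when each edge is kept independently with probability $\vartheta_e^2$. That probability is at most the sum of $\prod\vartheta_e^2$ over paths from $u$ to $v$.

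Now reveal the edges one at a time, with $E'$ last. Under $P'$, the observations on $E'$ are independent fair signs. In the chain rule, edges outside $E'$ contribute zero, and $e=uv\in E'$ contributes at most $\vartheta_e^2\,\mathbb E[(\mathbb E[\sigma_u\sigma_v\mid\text{earlier edges}])^2]$. Summing the path bounds counts each cycle meeting $E'$ once, at its last edge. The final claim follows from invariance under a global change of sign. ∎

We use this lemma to hide a change in the coefficient at the far end of a chain of latent traits. For $\tau\in\{0,-1\}$, let $J_\tau$ be the symmetric matrix indexed by $0,\dots,L$ with ones next to the diagonal, $\tau$ in position $(L,L)$, and zeros elsewhere. Since $L$ is even, the vector
$$a^\tau=(1,\tau,-1,-\tau,1,\tau,\dots)\in\mathbb Z^{L+1}\quad\text{satisfies}\quad J_\tau a^\tau=(\tau,0,\dots,0)'.$$
For any vector $z$, put $\tilde z=z-z_0a^\tau$. Its zeroth coordinate vanishes, so
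$$z'J_\tau v=\tau z_0v_0+\tilde z'J_\tau\tilde v.\tag{A.4}$$
For agents carrying vectors $z_i$ and $v_i$, define
$$\Theta_{ij}^\tau=z_i'J_\tau v_j+z_j'J_\tau v_i-z_i'J_\tau z_j.$$
Let $\tilde\Theta_{ij}^\tau$ be the same expression in $\tilde z$ and $\tilde v$.

Suppose that $v_{i0}=X_i$ for all agents, that $z_{i0}=X_i$ for some *marked* agents, and that $z_i=0$ for the others. By (A.4),
$$b_1X_iX_j+\lambda\Theta_{ij}^\tau=(b_1+\tau\lambda)X_iX_j+\lambda\tilde\Theta_{ij}^\tau\quad\text{if }i\text{ or }j\text{ is marked}.\tag{A.5}$$

**Lemma A.5.** *Partition at most $3n$ agents, with fixed covariates, into clusters of size at most $R$. Write $c(i)$ for the cluster of $i$. Mark the members of at most $M'$ clusters, where $1\le M'\le3n$. For $l\ge1$, let $v_{il}=\sigma'_{il}y'_{il}$, and let $z_{il}=\sigma_{c(i)l}y_{il}$ for marked $i$. Here $y,y'$ are fixed and bounded by $\ln^2n$. The $\sigma$, $\sigma'$ and $U_{cc'}=U_{c'c}$, $c\ne c'$, are independent fair signs, and $U_{cc}=0$.*

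*Let $P_\tau$ be the law of the links involving a marked agent when, given the signs, they are independent with probabilities*
$$\Lambda\big(b_1X_iX_j+\delta U_{c(i)c(j)}+\lambda\Theta_{ij}^\tau\big).$$
*If $\delta^2=O(\lambda)$ and $\lambda^4M'n=O(n^{-\epsilon})$, then $P_0\approx P_{-1}$.*

*Proof.* Put $t=\lambda^2\ln^8n$. Then $|\lambda\Theta_{ij}^\tau|\le C\sqrt t$ and $t\sqrt{M'n}=o(n^{-\epsilon/3})$.

*Step 1: linearization.* Condition on $\sigma,\sigma'$. Dropping $\Theta$ from the $O(M')$ links within clusters costs $O(M't)=o(1)$ in squared Hellinger distance. For the other links, replace the success probability by
$$\Lambda(b_1X_iX_j+\delta U_{c(i)c(j)})+\Lambda'(b_1)\lambda\Theta_{ij}^\tau.\tag{A.6}$$
Fix two clusters and an outcome of the at most $R^2$ links between them. The change in its probability, averaged over $U$, is a smooth function of $\delta$ and $x=(\lambda\Theta_{ij}^\tau)$. It is even in $\delta$, vanishes at $x=0$, and has zero $x$-gradient at $(\delta,x)=(0,0)$. It is therefore $O(|x|^2+\delta^2|x|)=O(t)$.

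These probabilities are bounded below, and the $O(M'n)$ pairs of clusters are independent. The total cost in squared Hellinger distance is $O(M'nt^2)=o(1)$.

*Step 2: a multigraph.* Take a vertex at level $l$ for each $\sigma_{cl}$ and each $\sigma'_{il}$. Add a root at level 0 with sign $+1$. For $c(i)\ne c(j)$, each monomial of $\Theta_{ij}^{-1}$ is a fixed number times the product of the signs of two distinct vertices. Give each monomial its own edge, and let $E_{ij}$ be the set of these edges. Let $E'$ be the set of edges with both ends at level $L$. Passing to $\tau=0$ deletes exactly these monomials.

Given observations $S_e$ as in Lemma A.4, draw $U$ and then draw $Y_{ij}$ with success probability
$$\Lambda(b_1X_iX_j+\delta U_{c(i)c(j)})+c\sum_{e\in E_{ij}}S_e.$$
For small $c$, this lies in $[0,1]$. It reproduces (A.6) if $\vartheta_e$ is $\Lambda'(b_1)\lambda/c$ times the coefficient of the monomial, so that $\vartheta_e^2\le Ct$. The same procedure serves both values of $\tau$. It thus suffices to show that the sum in Lemma A.4 tends to zero.

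*Step 3: counting cycles.* For non-root vertices, let $A_{uv}=\sum_{e=uv}\vartheta_e^2$. Every edge between non-root vertices has an end of the form $\sigma_{cl}$, and multiplicities are bounded. Hence the Frobenius norm satisfies $\|A\|_F\le Ct\sqrt{M'n}\le n^{-\epsilon/3}$. Cycles avoiding the root contribute at most
$$\sum_{j\ge2}\operatorname{tr}A^j\le\sum_{j\ge2}\|A\|_F^j=o(1).$$
An edge changes the level by at most one. A cycle that passes through the root and meets $E'$ therefore has at least $L$ non-root edges. The edges at the root have total weight $O(n^2)$. Such cycles contribute at most $Cn^4\sum_{j\ge L}\|A\|_F^j=o(1)$, because $L>12/\epsilon$. ∎

#### A.3.3 The case $d\le4$

Let $\pi$ be the law on $\mathbb Z$ with $\pi(k)\propto e^{-\zeta|k|/(8L)}$. Take total intensity $2n$ and $\lambda=n^{-1/2-3\epsilon}$. Each agent has a fair covariate $X$, has $z_0=v_0=X$, and draws the other $2L$ coordinates independently from $\pi$.

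Use $\tau=-1$ under $H_0$ and $\tau=0$ under $H_1$. The agent's type is $(\tilde z,\tilde v)$, and $g=\lambda\tilde\Theta^\tau$. Changing $X$ at a fixed type shifts each of the $2L$ random coordinates by at most 2. The intensity ratio is therefore within $e^{\pm\zeta/2}$.

To make the set of types finite, reset $\tilde z$ or $\tilde v$ to zero whenever one of its coordinates exceeds $\ln^2n$ in absolute value. Merging types preserves the ratio bound. No sampled agent is affected w.p.a.1, so we may ignore this truncation when comparing laws. The number of types is now polylogarithmic and $\max|g|=O(\lambda\ln^4n)$. Both designs are admissible.

Since $\pi$ is symmetric, each random coordinate is a fair sign times an independent magnitude. Condition on the covariates and magnitudes. By (A.5), Lemma A.5 applies with every agent a marked singleton and $\delta=0$. This completes the case $d\le4$.

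#### A.3.4 Common construction for $d>4$

Set
$$\delta^2=n^{-\rho_d-3\epsilon},\quad K=\lceil n^{\rho_dd/2}\rceil,\quad\ell_*=2n/K,\quad\eta=n^{-\epsilon},\quad M=K\ell_*^2/\eta^2.$$
We have $1<\rho_dd/2<2$. For small $\epsilon$ and large $n$, it follows that $\ell_*\le\eta$, $M\to\infty$, $M=o(n)$, and $\delta K^{1/d}\asymp n^{-3\epsilon/2}$. Also $K\ell_*^r\le M\eta^r$ for $r\ge2$. Direct calculation gives
$$\delta^8Mn\asymp n^{-10\epsilon}\ \text{ if }4<d<10;\qquad\delta^2M\asymp n^{-\epsilon}\text{ and }Mn=o(K)\ \text{ if }d\ge10.\tag{A.7}$$

The population consists of *bulk* cells and *special* cells.

- Under $H_1$ there is a Poisson$(K)$ number of bulk cells, each of mass $\ell_*$.
- Under $H_0$ there are $K$ bulk cells, each of mass $\ell_*e^{-\ell_*}$.
- Special cells are drawn from a Poisson process of total intensity $O(M)$, specified below. Each has mass $O(\eta)$.

Bulk agents have independent fair covariates. Let $U_{cc'}=U_{c'c}$ be independent fair signs for distinct cells, with $U_{cc}=0$.

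A *marked cluster* is the set of agents in an occupied special cell. Under $H_1$ we also mark the occupants of each bulk cell with at least two agents, and call them a *twin cluster*. All other agents are unmarked.

Under both hypotheses, the number of unmarked agents is Poisson$(2ne^{-\ell_*})$, independently of the marked clusters. The numbers of marked clusters of different compositions are independent Poisson variables. The expected number with more than $R$ members is $O(M\eta^{R+1})=o(1)$. So, w.p.a.1, there are between $n$ and $3n$ agents, $O(M)$ special cells, and $O(M)$ marked clusters, each of size at most $R$. We work on this event.

Between bulk cells, let $g=0$ under $H_0$ and $g=\delta_1U_{cc'}$ under $H_1$. We will choose $\delta_1\sim\delta$ and $b_1$ so that
$$\Lambda(b_1+\delta_1)+\Lambda(b_1-\delta_1)=2\Lambda(b_0).\tag{A.8}$$
Since $\Lambda''(b_0)<0$, Taylor's theorem gives $\lambda=b_1-b_0\asymp\delta^2$.

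By (A.8) and the symmetry of $\Lambda$, links between unmarked agents are independent with probabilities $\Lambda(b_0X_iX_j)$ under both hypotheses. Given the covariates and clusters, they are independent of all other links. Only links involving marked agents remain to be compared.

#### A.3.5 The case $4<d<10$

*The designs.* Take $\delta_1=\delta$, and define $b_1$ by (A.8). Every agent draws $v$ as in A.3.3. Bulk agents have $z=0$.

A special cell has an intensity vector $(\ell_1,\ell_2)$ and a sign vector $\sigma\in\{\pm1\}^L$. Its agents have fair covariates, $z_0=X$, and $z_l=\sigma_ly_l$ for $l\ge1$. Agents of the first kind draw the $y_l$ independently from $\pi$. Agents of the second kind have $y_l=Xa_l^0$.

Apply Lemma A.2 with
$$\mathcal O=\Big\{(\ell_1,\ell_2)\in(0,1)^2:\ \ell_2<\ell_1\,\frac\zeta2\prod_{l=1}^L\pi(a_l^0)\Big\},$$
with $N_{(0,r)}=Ke^{-\ell_*}\ell_*^r/r!$ for $2\le r\le R$, and with all other $N_{\mathbf r}$ zero. Under $H_0$, special cells with each value of $\sigma$ have intensity $\nu^+$. Under $H_1$ the same holds, except that cells with $\sigma=(1,\dots,1)$ have intensity $\nu^-$.

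Again use $\tau=-1$ under $H_0$ and $\tau=0$ under $H_1$. An agent's type is her cell together with $(\tilde z,\tilde v)$, truncated as in A.3.3. When at least one of two agents is special, let $g=\delta U_{cc'}+\lambda\tilde\Theta^\tau$.

By the choice of $\mathcal O$, agents of the second kind multiply the intensity at any point by at most $1+\zeta/2$. So all intensity ratios are within $e^{\pm\zeta}$. There are $O(K\ln^{4L}n)$ types w.p.a.1, and $\max|g|=O(\delta)$. Both designs are admissible w.p.a.1.

*Comparison.* Under $H_1$, relabel each twin cluster as a cluster of agents of the second kind with $\sigma=(1,\dots,1)$. This replaces $z=0$ by $z=Xa^0$. It changes no link probability, because $J_0a^0=0$.

By Lemma A.2, the marked clusters of size at most $R$ now have the same law under both hypotheses. Their sign vectors are independent and uniform, given their compositions, covariates and $y$'s. Condition on these three, on the covariates of the unmarked agents, and on the magnitudes of $v$. Treat unmarked agents as singleton clusters. By (A.5), under $H_1$ the links involving marked agents have the law $P_0$ of Lemma A.5.

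Under $H_0$ they would have the law $P_{-1}$ if every bulk agent had her own independent signs $U$. We remove the sharing of cells by Lemma A.3. Condition further on all $z$ and $v$. Take $\omega_{c'}=(U_{cc'})_{c\text{ special}}$, and let $O_k$ be the links of bulk agent $k$ to special agents.

Given the outputs of fewer than $R$ cellmates, the $U_{cc'}$ remain independent and have means $O(\delta)$. Each affects at most $R$ links of $k$, by $O(\delta)$. The predictive law is thus a product over special clusters, and each factor has density $1+O(\delta^2)$ relative to its marginal. Its $\chi^2$-divergence is at most $\exp(CM\delta^4)-1$. This is bounded, since $M\delta^4\le(\delta^8Mn)^{1/2}\to0$.

Since $n/K\le\eta$ and $n\eta^R\to0$, the error in Lemma A.3 is $o(1)$. By (A.7), Lemma A.5 now applies with $M'=O(M)$. This completes the case $4<d<10$.

#### A.3.6 The case $d\ge10$

*Two identities.* Let $U$ be a fair sign and $V$ an independent sign with mean $\gamma$. The equation $\mathbb E\Lambda(b_0+\delta U+\delta V)=\Lambda(b_0)$ is linear in $\gamma$, and Taylor's theorem shows that its solution satisfies $\gamma\asymp\delta$. For $w,u\in\{\pm1\}$, define
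$$q(w,u)=\sum_{v=\pm1}\frac{1+\gamma wv}2\,\Lambda(b_0w+\delta u+\delta v).$$
Since $q(-w,-u)=1-q(w,u)$, the function $\Lambda^{-1}\circ q$ is odd on $\{\pm1\}^2$, and hence linear. Define $b_1$ and $\delta_1$ by
$$q(w,u)=\Lambda(b_1w+\delta_1u).\tag{A.9}$$
We have $q(w,u)=\Lambda(b_0w+\delta u)+O(\delta^2)$, so $\delta_1=\delta+O(\delta^2)$. The choice of $\gamma$ gives (A.8). By (A.9), a confounder can make the coefficient $b_0$ look like $b_1$.

Conversely, for $|G|\le2\delta$ there are numbers $\Phi(G,\pm1)=O(\delta)$ with
$$\frac12\sum_{u=\pm1}\Lambda\big(b_1w+\Phi(G,u)\big)=\Lambda(b_0w+G)\qquad(w=\pm1).\tag{A.10}$$
To see this, let $\phi(p)=\Lambda(\Lambda^{-1}(p)+2b_1)$ and $p_0=\Lambda(G-b_0)$. Near $p_0$ we have $\phi''\le-c$, and $0\le\phi(p_0)-\Lambda(G+b_0)\le C\delta^2$. By continuity, some $t=O(\delta)$ makes the average of $\phi(p_0\pm t)$ equal to $\Lambda(G+b_0)$. Take $\Phi(G,u)=\Lambda^{-1}(p_0+ut)+b_1$.

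*Special cells.* Each special cell has $2R$ subtypes $(\chi,j)\in\{\pm1\}\times\{1,\dots,R\}$. A kind of agent is a subtype together with a covariate value. Apply Lemma A.2 to these $4R$ kinds, with $\mathcal O=(e^{-\zeta},1)^{4R}$.

For $2\le r_++r_-\le R$, a *false cluster* of composition $(r_+,r_-)$ has one agent with $X=\chi$ in each subtype $(\chi,j)$ with $j\le r_\chi$, and no other agents. For its count vector, take
$$N_{\mathbf r}=Ke^{-\ell_*}\frac{(\ell_*/2)^{r_++r_-}}{r_+!\,r_-!}.$$
This is the expected number of twin clusters with the same covariates. Let all other $N_{\mathbf r}$ be zero. Special cells have intensity $\nu^+$ under $H_0$ and $\nu^-$ under $H_1$. Let $\mathcal A$ be the set of all pairs (special cell, subtype), so $|\mathcal A|=O(M)$.

*Bulk cells.* Let $Q_x$ be the law on $\{\pm1\}^{\mathcal A}$ with independent coordinates of mean $x\gamma$. Each bulk cell $c'$ independently draws $V_{c'}$ from $(Q_1+Q_{-1})/2$. It has two types $(c',s)$, $s=\pm1$. An agent in it with covariate $x$ takes type $s$ with probability
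$$\frac{Q_x(sV_{c'})}{Q_x(V_{c'})+Q_x(-V_{c'})}=\frac{e^{sxt_{c'}}}{2\cosh t_{c'}},\qquad t_{c'}=\operatorname{artanh}(\gamma)\sum_{a\in\mathcal A}V_{c'a}.$$
Consequently, for a single agent with covariate $x$,
$$sV_{c'}\sim Q_x.\tag{A.11}$$
The intensity ratio at a bulk type is $e^{2st_{c'}}$. Since $|\mathcal A|\gamma^2=O(n^{-\epsilon})$, Hoeffding's inequality gives $\max_{c'}|t_{c'}|\le\zeta/2$ w.p.a.1.

*The functions $g$.* Between special agents, set $g=0$ under both hypotheses. Under $H_0$ the special types are the elements $a=(c,\chi,j)$ of $\mathcal A$. Between $a$ and a bulk type, let
$$g(a,(c',s))=G_{ac's}:=\delta U_{cc'}+\delta\chi sV_{c'a}.$$
Under $H_1$ each special agent also draws a uniform label $\iota\in\{1,\dots,n\}$, and her type is $(a,\iota)$. Let
$$g((a,\iota),(c',s))=\Phi(G_{ac's},U'_{a\iota c's}),$$
where the $U'$ are further independent fair signs. There are $O(K+Mn)=O(K)$ types, and $\max|g|=O(\delta)$. Both designs are admissible w.p.a.1.

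*Comparison.* By Lemma A.2, the marked clusters of size at most $R$ have the same law under both hypotheses, once twin clusters are counted as false clusters. Condition on them and on all covariates.

Under $H_1$, two special agents have the same type with probability $O(M/n)=o(1)$. Otherwise, a special agent shares her signs $U'$ with no other special agent. We condition on labels for which this holds.

First consider links between marked and unmarked agents. Under $H_0$, apply Lemma A.3 with $\omega_{c'}=(U_{\cdot c'},V_{c'})$ and with $O_k$ the links of $k$ to special agents. Every law involved is a mixture of products of $O(M)$ Bernoulli laws, with parameters within $O(\delta)$ of $\Lambda(b_0X_iX_k)$. By joint convexity, the $\chi^2$-divergences are at most $\exp(CM\delta^2)-1=o(1)$.

Up to $o(1)$ in total variation, the unmarked agents under $H_0$ therefore link independently of each other. By (A.11), an unmarked agent $k$ links to each marked cluster independently, in the following way:

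- draw one fair sign $U$ for the cluster, and one independent sign $V_a$ of mean $\gamma X_k$ for each subtype;
- link to each member $i$, of subtype $a$, independently with probability $\Lambda(b_0X_iX_k+\delta U+\delta\chi V_a)$.

Under $H_1$, this description is exact for special clusters, by (A.10) and (A.11). For a false cluster, the members have distinct subtypes and $\chi=X_i$. Averaging over the $V_a$ and using (A.9) gives independent links with probabilities $\Lambda(b_1X_iX_k+\delta_1U)$. This is exactly the law of a twin cluster. So the laws of the links between marked and unmarked agents are $\approx$.

It remains to consider links between marked agents. Under either hypothesis, they are conditionally independent of all the links considered so far. Under $H_0$ they are independent with probabilities $\Lambda(b_0X_iX_j)$. Call this law $P_*$. Under $H_1$ they split into independent blocks of two sorts.

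1. *Links between two special clusters, between two twin clusters, or within a cluster.* Each block has at most $R^2$ links. After averaging over $U$ where it appears, its probabilities differ from those of $P_*$ by $O(\delta^2)$. The total squared Hellinger distance is $O(M^2\delta^4)=o(1)$.

2. *Links between one twin cluster $c'$ and all special agents.* We show that each of these $O(M)$ blocks is within squared Hellinger distance $O(\delta^2+M\delta^4)$ of $P_*$.

For a block of the second sort, condition on the signs $s$ of the members of $c'$. Each such sign pattern has probability bounded below, because $|t_{c'}|\le\zeta/2$ with probability at least $1/2$. The conditional density $f$ of $V_{c'}$ relative to the uniform law is therefore at most a constant times its unconditional density. Under the uniform law,
$$\mathbb Ef^2\le C(1+\gamma^2)^{|\mathcal A|}\le C.$$

Suppose for a moment that $V_{c'}$ is uniform. The links to different special clusters are then independent. Given the hidden signs, each link probability differs from its value under $P_*$ by $O(\delta)$. By (A.10), this difference has mean $O(\delta^2)$. The joint probabilities of the at most $R^2$ links to one special cluster thus differ from those of $P_*$ by $O(\delta^2)$. The block is within squared Hellinger distance $O(M\delta^4)$ of $P_*$.

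The actual law of the block $\mathbf Y$ has density $\mathbb E[f\mid\mathbf Y]$ relative to the law just considered. We use the tensorization theorem of Witsenhausen (1975): for independent pairs $(A_c,B_c)$, the maximal correlation between $(A_c)_c$ and $(B_c)_c$ equals the largest maximal correlation of a single pair.

Take $A_c$ to be the coordinates of $V_{c'}$ in special cell $c$, and $B_c$ the links to that cell. Under the uniform law these pairs are independent. The law of each has density $1+O(\delta)$ relative to the product of its marginals, so its maximal correlation is $O(\delta)$. Hence
$$\operatorname{Var}\big(\mathbb E[f\mid\mathbf Y]\big)\le C\delta^2\operatorname{Var}f\le C\delta^2.$$
The left side is the $\chi^2$-divergence between the two laws of the block, and it bounds their squared Hellinger distance. The triangle inequality and convexity, used to average over $s$, give the claim in item 2.

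The blocks of the second sort contribute $O(M\delta^2+M^2\delta^4)$ in total, which is $o(1)$ by (A.7). The two laws of the network are therefore $\approx$. This completes the last case and the proof of Theorem 2. ∎
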